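\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vS}{v_{\mathrm S}}
\newcommand{\vIC}{v_{\mathrm{IC}}}
\newcommand{\vI}{v_{\mathrm I}}

\begin{document}

\title{Sharp Intersection Bounds on Spaces with Spherical Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60D05; Secondary 53C23, 60E15}
\keywords{isoperimetric inequality, concentration of measure, metric measure spaces, expanders}

\begin{abstract}
Fix acute angles $\theta,\omega$ with $\eta=\theta+\omega-\pi/2>0$. Barnes, \"Ozg\"ur and Wu showed that on $\mathbb S^n$ a random ball of radius $\omega$ typically meets any set as large as a cap of angle $\theta$ in measure at least $(\sin^2\theta-\cos^2\omega-o(1))^{n/2}$. We determine, to exponential order, how much of this bound follows from isoperimetry and concentration. On compact metric probability spaces that obey the isoperimetric inequality of $\mathbb S^n$, and in which the distance from every point concentrates at $\pi/2$, the best possible bound is $(\sin\eta-o(1))^n$, which is exponentially smaller. Without the concentration assumption, the optimal base drops to $\sin\theta\sin(\eta/2)/\sin(\theta-\eta/2)$. The extremal examples are products of graphs that satisfy the isoperimetric inequality with no error term. On closed Riemannian manifolds, in contrast, the isoperimetric inequality alone gives the full spherical exponent.
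\end{abstract}

\maketitle

\section{Introduction}

Write $\Phi(r)=\Phi_n(r)$ for the normalized measure of a cap of angle $r$ on the unit sphere $\mathbb S^n$, with $\Phi(r)=1$ for $r\ge\pi$. As $n\to\infty$, we have $\Phi(r)^{1/n}\to\sin r$ uniformly on $[0,\pi/2]$, and $\Phi(r)\to1$ for each $r>\pi/2$.

By a \emph{space} we mean a compact metric space $(X,d)$ with a Borel probability measure $\mu$. Closed balls are denoted by $B(y,r)$, the $t$-neighborhood of $S$ is $S_t=\{y:d(y,S)\le t\}$, and $Y$ is a random point with law $\mu$. Following \cite{BOW}, a Borel set has \emph{effective angle} $\theta\in[0,\pi]$ if its measure is $\Phi(\theta)$. Two classical properties of spheres \cite{Ledoux} make sense for any sequence of spaces $X=X_n$.

\begin{itemize}
\item[(I)] \emph{Isoperimetry.} Every nonempty Borel set $S$ of effective angle $r$ satisfies $\mu(S_t)\ge\Phi(r+t)$ for all $t\ge0$.
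\item[(C)] \emph{Concentration.} For each $\epsilon>0$, $\sup_{z\in X}\PP(|d(z,Y)-\pi/2|>\epsilon)\to0$.
\end{itemize}

Property (I) gives every Lipschitz function the concentration about its median that is guaranteed on the sphere. Together, (I) and (C) force balls of radius $r<\pi/2$ to have effective angle $r+o(1)$.

Throughout the paper, $\theta,\omega\in(0,\pi/2)$ are fixed and satisfy
\[
\eta:=\theta+\omega-\pi/2>0 .
\]
The set $A=A_n$ has effective angle $\theta$, and we study
\[
\psi(y)=\mu(A\cap B(y,\omega)).
\]
By (I), $B(Y,\omega)$ meets $A$ with high probability. Barnes, \"Ozg\"ur and Wu used rearrangement to show that on the sphere the measure of this intersection is essentially smallest when $A$ is a cap. To exponential order, their theorem reads as follows.

\begin{proposition}[\cite{BOW,WBO}]\label{prop:BOW}
Let $X=\mathbb S^n$ and $\vS=\sqrt{\sin^2\theta-\cos^2\omega}$. Then $\PP(\psi(Y)^{1/n}\ge\vS-\epsilon)\to1$ for every $\epsilon>0$. If $A$ is a cap, then $\psi(Y)^{1/n}\to\vS$ in probability.
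\end{proposition}

They present this as an extension of what (I) and (C) provide, and report that they were unable to derive it from the concentration of Lipschitz functions. Our main result shows that it does not follow from (I) and (C), and identifies the best exponent that does.

\begin{theorem}\label{thm:IC}
Let $\vIC=\sin\eta$.
\begin{itemize}
\item[(a)] If the spaces satisfy \textup{(I)} and \textup{(C)}, then $\PP(\psi(Y)^{1/n}\ge\vIC-\epsilon)\to1$ for every $\epsilon>0$.
\item[(b)] For each $\theta$ there are geodesic spaces $X_n$, defined for all large $n$ and satisfying \textup{(I)} and \textup{(C)}, and sets $A_n$ of effective angle $\theta$, such that $\psi(Y)^{1/n}\to\vIC$ in probability for every $\omega\in(\pi/2-\theta,\pi/2)$.
\end{itemize}
\end{theorem}

Isoperimetry by itself has a different answer.

\begin{theorem}\label{thm:I}
Both parts of Theorem~\ref{thm:IC} hold with \textup{(C)} deleted and $\vIC$ replaced by
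\[
\vI=\frac{\sin\theta\,\sin(\eta/2)}{\sin(\theta-\eta/2)} .
\]
\end{theorem}

The three constants are always distinct, because
\[
\vS^2=\sin\eta\,(\sin\eta+2\cos\theta\cos\omega),\qquad
\frac{\vIC}{\vI}=1+\frac{\cos\omega}{\sin\theta}.
\]
For $\theta=\omega=\pi/3$ they are $\vS\approx0.707$, $\vIC=0.5$ and $\vI\approx0.317$. As $\eta\to0$ with $\theta$ fixed, the first has order $\sqrt\eta$ and the others have order $\eta$.

Our examples are products of graphs with the $\ell_1$ metric. In the first, a path from $Y$ spends length $\pi/2-\theta$ reaching $A$ in one group of coordinates, and has only $\eta$ left to spread out in the others. On the sphere these two motions combine by the Pythagorean theorem, which accounts for the square root. In the second example, a ball acquires its volume in a region of negligible measure, and part of its radius is lost in returning from there.

The next theorem shows that such examples cannot be Riemannian. It makes no assumption on curvature or dimension.

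\begin{theorem}\label{thm:Riem}
Let $X_n$ be closed connected Riemannian manifolds, with probability measures of smooth positive density, satisfying \textup{(I)}. Then $\PP(\psi(Y)^{1/n}\ge\vS-\epsilon)\to1$ for every $\epsilon>0$.
\end{theorem}

Proposition~\ref{prop:BOW} arose in the solution of Cover's problem for the Gaussian relay channel \cite{WBO}. Bai, Wu and \"Ozg\"ur \cite{BWO} reproved it by constructing couplings with bounded information density from Gaussian transport maps. We borrow their coupling viewpoint for Theorem~\ref{thm:Riem}, along with the principle that logarithmic Sobolev inequalities control transport \cite{OV,BoGL}. The passage from the size of neighborhoods to the number of close pairs has a classical precedent in Pollard's extension of the Cauchy--Davenport theorem \cite{Pollard}. For graphs it corresponds to the distinction between vertex expansion and robust expansion \cite{PTW}. We know of no earlier determination of the optimal bound under (I), with or without (C).

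The main difficulty in the examples is that (I) must hold for every set and at arbitrarily small distances, whereas expanders control growth only on the scale of an edge. Section~\ref{sec:prod} shows that a high Cartesian power turns such coarse information into (I). Related work on products includes the asymptotic inequality of Alon, Boppana and Spencer \cite{ABS}, the Cheeger inequality of Bobkov and Houdr\'e \cite{BH}, and Yu's small-volume inequalities \cite{Yu}. Section~\ref{sec:graphs} builds the factors, and the last two sections prove the theorems.

\section{Isoperimetry on Products of Graphs}\label{sec:prod}

A \emph{weighted graph} $G$ is a finite connected graph whose edges are intervals. It carries the path metric and a probability measure $\mu$ whose density with respect to length is bounded above and away from zero. For a probability density $p$ with respect to $\mu$ and $s>0$, the R\'enyi divergence is
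\[
\mathcal R_s(p)=\frac1s\log\int p^{1+s}\,d\mu .
\]
With $s$ fixed, let $\Lambda_G(M)$ be the supremum of $\mathcal R_s(q)$ over densities $q$ such that $\log q$ is $M$-Lipschitz. Let $\sigma_G^2$ be the largest variance of a $1$-Lipschitz function, the spread constant of \cite{ABS}.

\begin{theorem}\label{thm:prod}
Fix $s,\delta\in(0,1)$, finitely many weighted graphs $G_j$, and numbers $\alpha_j>0$. Suppose that
\begin{gather}
\sum_j\alpha_j\Lambda_{G_j}(M)\le\frac{1-\delta}2\log(1+M^2)\quad\text{for all }M\ge0,\label{eq:hyp1}\\
\sum_j\alpha_j\sigma_{G_j}^2\le10^{-6},\qquad\sum_j\alpha_j\le\frac{s\delta}8 .\label{eq:hyp2}
\end{gather}
Let $X$ be the product of $\lfloor\alpha_jn\rfloor$ copies of each $G_j$, with the product measure and the metric $d(x,y)=\frac1n\sum_id(x_i,y_i)$. Then $X$ satisfies \textup{(I)} for all large $n$.
\end{theorem}

\begin{proof}
Let $L$ be the number of factors. Constants denoted by $C$ depend only on the data fixed in the theorem.

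\emph{The spherical profile.} Put $\mathcal I=\Phi'\circ\Phi^{-1}$, and let $k(r)=\Phi'(r)/\Phi(r)-n\cot r$ for $0<r\le\pi/2$. Since $\Phi'$ is proportional to $\sin^{n-1}$, the inequality
\[
\cos r\int_0^r\sin^{n-1}t\,dt\le\frac{\sin^nr}n
\]
gives $k\ge0$. Hence $\Phi(r)/\sin^nr$ is nondecreasing, and $\Phi(r)\le\sin^nr$. Also $k(0+)=0$ and $k'=n-k^2-(n+1)k\cot r$, so $k\le\sqrt n$. Therefore, for $0<w\le1/2$,
\begin{equation}\label{eq:profile}
\mathcal I(w)=\mathcal I(1-w)\le nwM_*,\qquad M_*:=\sqrt{w^{-2/n}-1}+n^{-1/2}.
\end{equation}

It suffices to prove that every closed $S$ with $0<\mu(S)<1$ satisfies
\begin{equation}\label{eq:mink}
\liminf_{t\downarrow0}\frac{\mu(S_t)-\mu(S)}t\ge\mathcal I(\mu(S)).
\end{equation}
Indeed, for any nonempty $S$ the sets $S_t$, $t>0$, are closed and have positive measure. By \eqref{eq:mink}, the nondecreasing function $\Phi^{-1}(\mu(S_t))$ then has derivative at least one almost everywhere until it reaches $\pi$.

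Suppose that \eqref{eq:mink} fails, and put $w=\min(\mu(S),1-\mu(S))$. For a Lipschitz function $f$ on $X$, write $|\nabla f|=\max_i|\partial_if|$, where derivatives are taken with respect to length in the factors. Consider $(1-d(\cdot,S)/t)_+$ if $\mu(S)\le1/2$, and one minus this function otherwise. Its gradient is at most $1/(nt)$ and vanishes almost everywhere outside $S_t\setminus S$. Choose a suitable small $t$, add a small constant, and normalize. For any $\zeta>0$, this gives a positive Lipschitz density $f$ such that
\begin{equation}\label{eq:f}
\int|\nabla f|\,d\mu\le M_*,\qquad\PP\big(f(\xi)\ge(1-\zeta)/w\big)\ge1-\zeta,
\end{equation}
where $\xi=(\xi_1,\dots,\xi_L)$ has density $f$.

\emph{Conditional densities.} Let $\E_i$ denote expectation given $\xi_1,\dots,\xi_i$. Let $p_i$ be the conditional density of $\xi_i$ given the earlier coordinates, and consider the martingale
\[
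M_i=\E_i\big[\,|\nabla f|(\xi)/f(\xi)\,\big],\qquad M_0\le M_* .
\]
Fix $M>M_*$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\PP(\max_iM_i>M)\le M_*/M .
\end{equation}
Set $e_i=\E_{i-1}|M_i-M_{i-1}|$ if $M_{i-1}\le M$, and $e_i=0$ otherwise. In the first case, Cauchy--Schwarz gives
\begin{align*}
e_i^2&\le\E_{i-1}\big(\sqrt{M_i}-\sqrt{M_{i-1}}\big)^2\;\E_{i-1}\big(\sqrt{M_i}+\sqrt{M_{i-1}}\big)^2\\
&\le8M^{3/2}\big(\sqrt{M_{i-1}}-\E_{i-1}\sqrt{M_i}\big).
\end{align*}
The last expression is always nonnegative and its expectations telescope, so
\begin{equation}\label{eq:errors}
\E\sum_ie_i^2\le8M^2 .
\end{equation}

Fix the earlier coordinates and regard $M_i$ as a function on the $i$th graph. Differentiating the marginal of $f$ gives $|p_i'|\le M_ip_i$ almost everywhere. If $M_{i-1}\le M$, then $|p_i'|\le Mp_i+|M_i-M_{i-1}|p_i$. The last term has $\mu$-integral $e_i$, so its integral with respect to length is at most $Ce_i$. Integration along a shortest path yields
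\[
p_i(y)\ge e^{-Md(x,y)}p_i(x)-Ce_i .
\]
Thus $\tilde q_i(y)=\max_xe^{-Md(x,y)}p_i(x)$ lies between $p_i$ and $p_i+Ce_i$, and its logarithm is $M$-Lipschitz. Its normalization $q_i$ satisfies
\begin{equation}\label{eq:pq}
p_i\le(1+Ce_i)q_i,\qquad\|p_i-1\|_2\le(1+Ce_i)\|q_i-1\|_2+Ce_i .
\end{equation}
The second bound is the triangle inequality for standard deviations.

For any $r>0$, the product $\prod_i\big(p_i(\xi_i)^r/\int p_i^{1+r}d\mu\big)$ has mean one, and $\prod_ip_i(\xi_i)=f(\xi)$. Apply Markov's inequality to this product and to \eqref{eq:errors}, and use \eqref{eq:f} and \eqref{eq:doob}. Whenever $2\zeta+\zeta'+M_*/M<1$, we obtain an outcome for which \eqref{eq:pq} holds for every $i$, and
\begin{equation}\label{eq:outcome}
\log\frac{1-\zeta}w\le\sum_i\mathcal R_r(p_i)+\frac1r\log\frac1{\zeta'},\qquad\sum_ie_i^2\le\frac{8M^2}\zeta .
\end{equation}
We now distinguish two cases, separated by a small constant $c\in(0,1)$ that depends on the graphs.

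\emph{Case 1: $M_*\le c$.} Take $M=20M_*$, $r=1$, $\zeta=1/20$ and $\zeta'=4/5$. The function $q_i$ is $Me^{CM}$-Lipschitz, and $e_i\le2M$. If $c$ is small, \eqref{eq:pq} therefore gives $\|p_i-1\|_2\le2\sigma_iM+Ce_i$, where $\sigma_i^2$ is the spread constant of the $i$th factor. Since $\mathcal R_1(p)\le\|p-1\|_2^2$ and $w\le1/2$,
\[
\frac12\log\frac1w\le\log\frac{0.76}w\le(8\cdot10^{-6}n+C)M^2\le0.004\,nM_*^2
\]
for large $n$. On the other hand, $w^{-2/n}\le2$, so
\[
nM_*^2\le2n(w^{-2/n}-1)+2\le11\log(1/w).
\]
These two inequalities are incompatible.

\emph{Case 2: $M_*>c$.} Take $M=(1+\delta/4)M_*$, $r=s$ and $\zeta=\zeta'=\delta/20$. By \eqref{eq:pq}, $\mathcal R_s(p_i)\le\mathcal R_s(q_i)+\frac2s\log(1+Ce_i)$. By \eqref{eq:outcome}, the average of the $e_i$ is at most $CM/\sqrt L$. The hypotheses and the concavity of the logarithm now give
\begin{align*}
\frac1n\log\frac1w
&\le\frac{1-\delta}2\log(1+M^2)+\frac\delta4\log\Big(1+\frac{CM}{\sqrt L}\Big)+\frac Cn\\
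&\le\Big(\frac12-\frac\delta8\Big)\log(1+M_*^2)+\frac Cn .
\end{align*}
In the second line we used $(1-\delta)(1+\delta/4)^2\le1-\delta/2$, and the fact that $1+CM/\sqrt L\le\sqrt{1+M_*^2}$ for large $n$, uniformly in $M_*>c$. By the definition of $M_*$, the left side is at least $\frac12\log(1+M_*^2)-n^{-1/2}$. This is again a contradiction. In both cases the threshold for $n$ is independent of $S$.
\end{proof}

\section{Expanders and Funnels}\label{sec:graphs}

Let $N$ be a large integer, and put $Q=2^N$, $K=N^2$ and $m=4N+6$. The following lemma is a version of the standard probabilistic construction of dispersers; see \cite{RT}.

\begin{lemma}\label{lem:maps}
For every positive integer $P$ there are $Q$-to-one maps $\pi_1,\dots,\pi_m:[QP]\to[P]$ with the following property. If $S\subseteq[QP]$ has density $\rho>0$, then some $\pi_i(S)$ has density greater than $\min(Q\rho/4,1/2)$.
\end{lemma}

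\begin{proof}
Choose the maps independently and uniformly. Let $1\le k\le P/2$ and $x=P/k\ge2$. One map sends a given set of $4k$ points into at most $k$ points with probability at most $\binom Pkx^{-4k}\le x^{-k}$. There are at most $(Qx)^{4k}$ such sets. The probability that, for some $k$ and some set, this happens for all $m$ maps is at most $\sum_k(Q^42^{4-m})^k<1$. Fix maps for which it never happens, and take $k=\lfloor\min(|S|/4,P/2)\rfloor$. The case $k=0$ is immediate.
\end{proof}

Given $\kappa\ge\lambda>0$, put
\[
h=\frac{\log Q}{\kappa+\lambda},\qquad u=Kh,\qquad\text{so that}\quad Q^K=e^{(\kappa+\lambda)u}.
\]
The \emph{funnel} $\mathsf F(\kappa,\lambda)$ has one \emph{sheet} of $Q^{K-j}$ vertices for each word $\mathbf i\in[m]^j$, $0\le j\le K$. This sheet lies at depth $jh$. For $j<K$ and each $i\in[m]$, its vertex $x$ is joined by an edge of length $h$ to the vertex $\pi_i(x)$ of the sheet $\mathbf ii$. The maps come from Lemma~\ref{lem:maps} with $P=Q^{K-j-1}$. The vertices at depth zero are called \emph{top} vertices.

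To sample from $\mu$, start at a uniform top vertex, descend along uniformly chosen edges, and stop at an independent depth $t\in[0,u]$ with density proportional to $e^{-\lambda t}$.

The \emph{expander} $\mathsf E(\kappa)$ is defined in the same way with $\lambda=\kappa$, except that the graph and the random depth are cut off at $h$. In both graphs, $t(y)$ denotes the depth of $y$, and $\mathsf T=\{y:t(y)\le h\}$.

In this section $N\to\infty$, with $\kappa,\lambda$ and $s\in(0,1)$ fixed. Since $h\asymp N$ and $u\asymp N^3$, both $h^2$ and $K\log m$ are $o(u)$. The density of $\mu$ with respect to length, at depth $t$, is
\begin{equation}\label{eq:density}
\exp\big(-(\kappa+\lambda)(u-t)-\lambda t+o(u)\big).
\end{equation}

\begin{lemma}\label{lem:graphs}
Let $G$ be a funnel or an expander, and write $\tilde M=(1+s)^2M$.
\begin{itemize}
\item[(a)] $G$ is connected and $\sigma_G^2=o(u)$.
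\item[(b)] Uniformly in $M\ge0$,
\[
\Lambda_G(M)\le u\lambda\,1_{\{\lambda<\tilde M\}}+u\kappa\,1_{\{\kappa<\tilde M\}}+o(u)\log(1+M^2).
\]
\item[(c)] Uniformly in $y\in G$ and $\beta\ge0$,
\[
\log\int_{\mathsf T}e^{-\beta d(y,z)}d\mu(z)\le\beta\,(t(y)+h)-u\min(2\beta,\kappa+\lambda)+o(u).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By moving down one edge and up one edge, a set of top vertices of density $\rho>0$ reaches a set of top vertices of density greater than $\min(Q\rho/4,1/2)$. Iteration shows that $G$ is connected and has diameter $O(u)$. It also shows that if $g$ is $1$-Lipschitz, with median zero on the top vertices, then $|g|\ge t$ on a fraction at most $2(4/Q)^{t/2h-1}$ of them.

Now $\log(Q/4)/2h\ge\lambda':=\lambda(1-2/N)$. Hence, under $\mu$, $|g|$ is stochastically dominated by $4h$ plus the sum of two independent exponential variables of rate $\lambda'$. One accounts for the starting vertex and the other for the depth. In particular, $\sigma_G^2=O(h^2)$.

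(b) Let $\log q$ be $M$-Lipschitz. We treat three ranges of $M$.

Suppose first that $\tilde M\le\lambda$. For $g$ as above and $\bar g=g-\E g$, the stochastic bound implies
\[
\log\E e^{\beta\bar g}=O(h^2\beta^2)\qquad\text{for }0\le\beta\le\lambda/(1+s).
\]
For $\beta\le1/h$ this follows from $e^x\le1+x+x^2e^{|x|}$. For larger $\beta$, the left side is $O(h\beta+1)$. By Jensen's inequality, $q\le e^{M\bar g}$ for some such $g$. Hence $\mathcal R_s(q)=O(h^2M^2)$, which is $o(u)\log(1+M^2)$ in this range.

Suppose next that $\tilde M>\kappa$. We have $q\ge e^{-1}\max q$ on a segment of length $1/(1+M)$. By \eqref{eq:density},
\[
\mathcal R_s(q)\le\log\max q\le(\kappa+\lambda)u+o(u)+\log(1+M),
\]
which suffices.

The remaining range, $\lambda<\tilde M\le\kappa$, occurs only for funnels. Here $\log q$ varies by $o(u)$ on each edge and by $O(u)$ overall. When integrating $q$ or $q^{1+s}$, we may therefore replace $\mu$, at the cost of a factor $e^{o(u)}$, by the measure that spreads mass $e^{-\lambda t}$ uniformly over each sheet at depth $t$. There are $e^{o(u)}$ sheets. By pigeonholing, there are a number $a$ and a set $S$, of density $\rho>0$ in one sheet at depth $t$, such that $\log q\ge a$ on $S$ and
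\begin{equation}\label{eq:class}
\int q^{1+s}d\mu\le\rho\,e^{(1+s)a-\lambda t+o(u)} .
\end{equation}
Write $\rho=e^{-(\kappa+\lambda)t'}$. The sheet has $e^{(\kappa+\lambda)(u-t)}$ vertices, so $t+t'\le u$. Apply Lemma~\ref{lem:maps} successively $\lfloor t'/h\rfloor$ times. We reach a subset of a sheet at depth at most $t+t'$, of density at least $Q^{-1}4^{-K}=e^{-o(u)}$, on which $\log q\ge a-Mt'$. Since $\int q\,d\mu=1$,
\[
a\le Mt'+\lambda(t+t')+o(u).
\]
Substitution in \eqref{eq:class} gives
\[
s\mathcal R_s(q)\le s\lambda(t+t')+\big((1+s)M-\kappa\big)t'+o(u)\le s\lambda u+o(u).
\]

(c) A path of $2j$ edges between top vertices has $j$ downward and $j$ upward steps. At most $(4mQ)^j$ such paths start from a given top vertex $y_0$. For a uniform top vertex $z_0$, it follows that
\[
\E e^{-\beta d(y_0,z_0)}\le e^{-2\beta u}+\sum_{j=0}^K(4m)^jQ^{j-K}e^{-2\beta jh}\le e^{-u\min(2\beta,\kappa+\lambda)+o(u)} .
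\]
Finally, $y$ is within $t(y)$ of a top vertex, and a sample from $\mu$ that lies in $\mathsf T$ is within $h$ of its uniform starting vertex.
\end{proof}

\section{Proof of Theorems~\ref{thm:IC} and~\ref{thm:I}}

\subsection{The examples}
Fix $\theta$ and a small $\delta>0$, and let $s=\delta/10$. Choose $\tau\le\delta$ such that $\theta/(2\tau)$ is an integer and
\begin{equation}\label{eq:tau}
\tau\cot r\le(1+s)\int_r^{r+\tau}\cot x\,dx\qquad\text{for }\delta\le r\le\pi/2-\delta .
\end{equation}
Let $\mathcal G$ be the set of odd multiples of $\tau/2$ in $(\delta,\pi/2-\delta)$. We form two products as in Theorem~\ref{thm:prod}. In each weight, $u$ is the parameter of the graph concerned.

\begin{itemize}
\item For Theorem~\ref{thm:IC}, take $\mathsf E(\cot r)$ with weight $\alpha=(1-2\delta)\tau/(2u)$ for every $r\in\mathcal G$.
\item For Theorem~\ref{thm:I}, keep these factors only for $r>\theta$. For every $r\in\mathcal G$ with $r<\theta/2$, add $\mathsf F(\cot r,\cot(\theta-r))$ with weight $\alpha=(1-2\delta)\tau/u$.
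\end{itemize}

\emph{Property \textup{(I)}.} A funnel accounts for the two points $r,\theta-r\in\mathcal G$, and no point is used twice. In both products, Lemma~\ref{lem:graphs}(b) and \eqref{eq:tau} give, as $N\to\infty$,
\begin{align*}
\sum_j\alpha_j\Lambda_{G_j}(M)
&\le(1-2\delta)\sum_{r\in\mathcal G,\ \cot r<\tilde M}\tau\cot r+o(1)\log(1+M^2)\\
&\le\Big(\frac{(1-2\delta)(1+s)^5}2+o(1)\Big)\log(1+M^2).
\end{align*}
Here we used $\int_{\operatorname{arccot}\tilde M}^{\pi/2}\cot x\,dx=\frac12\log(1+\tilde M^2)$. Since $(1+s)^5\le1+\delta$, condition \eqref{eq:hyp1} holds for large $N$. Both sums in \eqref{eq:hyp2} tend to zero, by Lemma~\ref{lem:graphs}(a). We fix $N$ large in terms of $\theta,\delta,\tau$. Theorem~\ref{thm:prod} then gives (I) for all large $n$.

\emph{Property \textup{(C)}.} In an expander, $\mathsf T$ is the whole graph. Lemma~\ref{lem:graphs}(c) with $\beta=\kappa$ and Jensen's inequality show that
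\begin{equation}\label{eq:mean}
\int d(y,z)\,d\mu(z)\ge2u-o(u)\qquad\text{for every }y .
\end{equation}
In the first product, for each fixed $z$, the distance $d(z,Y)$ thus has mean at least $\pi/2-O(\delta)$. Its variance is $O(1/n)$, by independence. Also, (I) gives $\mu(B(z,\pi/2+\delta))\ge\Phi(\pi/2+\delta)$. Hence $|d(z,Y)-\pi/2|=O(\delta)$ with probability tending to one, uniformly in $z$.

\emph{The set.} Let $A^0$ be the product set consisting of one fixed edge in each factor with $r>\theta$, and of $\mathsf T$ in every other factor. The edge has measure $1/(mQ^K)=e^{-2u\cot r-o(u)}$, and $\mu(\mathsf T)\ge1/2$. By \eqref{eq:tau}, if $N$ was chosen large enough,
\[
\mu(A^0)\ge(\sin\theta)^{(1-\delta)n}\ge\Phi(\theta).
\]
Let $A$ be any Borel subset of $A^0$ of measure $\Phi(\theta)$.

By \eqref{eq:mean} and the law of large numbers, the following two events have probability tending to one. First, the factors with $r>\theta$ contribute at least $\pi/2-\theta-O(\delta)$ to $d(Y,z)$, simultaneously for all $z\in A^0$. Second, the sum of $t(Y_i)+h$ over all factors is at most $\delta n$. For the latter, note that each term has mean at most $1/\lambda+h=o(u)$. Neither event depends on $\omega$.

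Let a prime denote a sum or product over the factors with $r<\theta$. On the first event, every $z\in A^0\cap B(Y,\omega)$ satisfies $\sum'd(Y_i,z_i)\le n(\eta+O(\delta))$. The product of the measures of the fixed edges is at most $e^{O(\delta)n}\sin^n\theta$. Consequently, for every $\beta>0$,
\[
\psi(Y)\le e^{n(\beta\eta+O(\delta))}\sin^n\theta\ {\prod}'\int_{\mathsf T}e^{-\beta d(Y_i,z)}d\mu(z),
\]
where the implied constant depends only on $\theta$ and $\beta$. We apply Lemma~\ref{lem:graphs}(c) and the second event. The resulting sums are Riemann sums of bounded monotone functions.

For the first product, take $\beta=\cot\eta$. Then
\begin{align*}
\frac1n\log\psi(Y)&\le\log\sin\theta+\beta\eta-\int_0^\theta\min(\beta,\cot r)\,dr+O(\delta)\\
&=\log\sin\theta-\int_\eta^\theta\cot r\,dr+O(\delta)=\log\vIC+O(\delta).
\end{align*}
For the second, the function $c(r)=\cot r+\cot(\theta-r)$ decreases on $(0,\theta/2]$, and we take $2\beta=c(\eta/2)$. Then
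\begin{align*}
\frac1n\log\psi(Y)&\le\log\sin\theta+\beta\eta-\int_0^{\theta/2}\min(2\beta,c(r))\,dr+O(\delta)\\
&=\log\sin\theta-\int_{\eta/2}^{\theta-\eta/2}\cot r\,dr+O(\delta)=\log\vI+O(\delta).
\end{align*}

Now let $\delta=\delta_n$ tend to zero sufficiently slowly. Both sequences of spaces satisfy (I), the first satisfies (C), and the required upper bounds hold for every $\omega$. The matching lower bounds are part (a), which we prove next.

\subsection{The lower bounds}
Set $t_0=\eta$ for Theorem~\ref{thm:IC} and $t_0=\eta/2$ for Theorem~\ref{thm:I}. The function
\[
g(t)=\frac{\sin\theta\sin t}{\sin(\theta-\eta+t)}
\]
increases on $(0,\omega]$, and $g(t_0)$ is the constant in the theorem. Fix $0<v<g(t_0)$, and define
\[
\psi_t(y)=\mu(A\cap B(y,t)),\qquad D_t=\{y:\psi_t(y)\ge v^n\}.
\]
The sets $D_t$ are closed, and $(D_t)_r\subseteq D_{t+r}$. We must show that $\mu(D_\omega)\to1$.

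If this fails, pass to a subsequence along which $\mu(D_\omega)$ is bounded away from one. The effective angle of $D_\omega$ is then at most $\pi/2+o(1)$. Since $\pi/2-\omega=\theta-\eta$, property (I) gives
\begin{equation}\label{eq:D}
\mu(D_t)\le e^{o(n)}\sin^n(\theta-\eta+t),\qquad0\le t\le\omega .
\end{equation}

Choose $t_1\in(0,t_0)$ with $g(t_1)>v$. Then choose a small $\delta>0$ such that $(\omega-t_1)/\delta$ is an integer, $v<\sin\theta\sin(\omega-\delta)$, and
\begin{equation}\label{eq:gap}
v\sin(\theta-\eta+t+2\delta)<\sin\theta\sin t\qquad\text{for }t_1\le t\le\omega-2\delta .
\end{equation}
Call $t$ \emph{good} if
\[
\mu(B(z,t)\setminus D_t)\ge e^{-o(n)}\sin^nt
\]
uniformly for $z$ in a subset of $A$ of relative measure $1-o(1)$. We will repeatedly use the identity
\begin{equation}\label{eq:fubini}
\int_A\mu(B(z,t)\cap S)\,d\mu(z)=\int_S\psi_t\,d\mu .
\end{equation}

\emph{The radius $t_1$ is good.} By (I), all balls of radius $t_1$ have measure at least $\Phi(t_1)$. In the setting of Theorem~\ref{thm:I} we have $2t_1<\eta$, so $\mu(D_{2t_1})=o(\mu(A))$ by \eqref{eq:D}. For $z\notin D_{2t_1}$, the ball $B(z,t_1)$ misses $D_{t_1}$, as required.

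In the setting of Theorem~\ref{thm:IC}, all balls of radius $t_1$ have effective angle at most $t_1+o(1)$. Otherwise (I) would produce, for some $\epsilon>0$ and infinitely many $n$, a ball of radius $\pi/2-\epsilon$ and measure at least $1/2$, contrary to (C). Therefore
\[
\int_{D_{t_1}}\psi_{t_1}\,d\mu\le e^{o(n)}\sin^n(\theta-\eta+t_1)\sin^nt_1 .
\]
As $t_1<\eta$, this is exponentially smaller than $\mu(A)\sin^nt_1$. The claim follows from \eqref{eq:fubini} and Markov's inequality.

\emph{If $t\in[t_1,\omega-2\delta]$ is good, then so is $t+\delta$.} By \eqref{eq:D} and \eqref{eq:gap}, the quantity
\[
\int_{D_{t+2\delta}\setminus D_t}\psi_t\,d\mu\le v^n\mu(D_{t+2\delta})
\]
is exponentially smaller than $\mu(A)\sin^nt$. Hence, for all but a fraction $o(1)$ of the points $z\in A$, the set $B(z,t)\setminus D_{t+2\delta}$ has effective angle at least $t-o(1)$. Its $(\delta-1/n)$-neighborhood lies in $B(z,t+\delta)\setminus D_{t+\delta}$. By (I), that neighborhood has effective angle at least $t+\delta-o(1)$.

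After finitely many steps we find that $t=\omega-\delta$ is good. Applying \eqref{eq:fubini} to the complement of $D_t$ gives
\[
e^{-o(n)}\sin^n\theta\,\sin^n(\omega-\delta)\le v^n,
\]
which contradicts the choice of $\delta$. \qed

\section{Proof of Theorem~\ref{thm:Riem}}

We use the following form of the logarithmic Sobolev inequality.

\begin{proposition}\label{prop:LSI}
Let $n\ge2$, and let $X$ be a manifold as in Theorem~\ref{thm:Riem}. Every positive Lipschitz probability density $p$ satisfies
\[
\int p\log p\,d\mu\le\frac n2\log\Big(1+\frac1{n(n-1)}\int\frac{|\nabla p|^2}p\,d\mu\Big).
\]
\end{proposition}

On $\mathbb S^n$ this is \cite[Theorem 6.8.1]{BGL}. It passes to $X$ by the symmetrization argument of B\'erard and Meyer \cite{BM}. Namely, (I) and the coarea formula imply that the symmetric decreasing rearrangement of $\sqrt p$ onto $\mathbb S^n$, which has the same distribution, has no larger Dirichlet energy.

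Suppose that the theorem fails. After passing to a subsequence, there is $v\in(0,\vS)$ for which $\PP(\psi(Y)\ge v^n)$ is bounded away from one. Choose $\gamma\in(0,\pi/2)$ with $v<\sin\theta\sin\gamma<\vS$. Then
\[
\omega':=\arccos(\sin\theta\cos\gamma)<\omega .
\]
We will select an extremal coupling and show that it violates Proposition~\ref{prop:LSI}.

\subsection{Feasible triples}
Let $\nu$ be $\mu$ conditioned on $A$. Call $(r,a,b)$ \emph{feasible} if, for every $\delta>0$ and infinitely many $n$, there is a probability density $p(z,y)$ with respect to $\nu\otimes\mu$ that vanishes when $d(z,y)>r+\delta$ and satisfies
\[
\int p\,d\mu(y)\le e^{\delta n},\qquad\int p\,d\nu(z)\le e^{(a+\delta)n},\qquad p\le e^{(b+\delta)n}.
\]
The feasible triples form a closed subset of $[0,\infty)^3$, and increasing a coordinate preserves feasibility. We need two further facts.

\emph{For each $r>0$, the triple $(r,-\log\sin\theta,b)$ is feasible for some $b$.} By (I) and a packing argument, $X$ can be partitioned into at most $C^n$ cells of diameter at most $r$, where $C=C(r)$. The cells of $\nu$-measure at least $C^{-n}/2$ carry at least half of $\nu$. Draw $z$ from $\nu$ conditioned on their union, and then $y$ from $\nu$ conditioned on the cell of $z$. The three quantities above are at most $2$, $2/\mu(A)$ and $4C^n/\mu(A)$.

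\emph{No triple $(r,0,b)$ with $r<\omega$ and $e^{-b}\ge\sin\gamma$ is feasible.} Otherwise, the $y$-marginal of $p$ is at least $1/2$ on a set of measure at least $e^{-\delta n}/2$. On this set, $\nu(B(y,r+\delta))\ge e^{-(b+\delta)n}/2$, so $\mu(A\cap B(y,r+\delta))\ge v^n$ for small $\delta$ and large $n$. For small $\delta$, the $(\omega-r)/2$-neighborhood of the set has measure tending to one by (I), and $\psi\ge v^n$ there. This contradicts the choice of $v$.

\subsection{An extremal triple}
Define $\phi\in(0,\gamma]$ and $W=W(a,b)$ by
\[
\sin\phi=\min(e^{a-b},\sin\gamma),\qquad W=\arccos\big(e^{-a}\cos(\gamma-\phi)\big).
\]
Near any point where $W>0$, it has a Lipschitz gradient, given by
\[
W_a\sin W=e^{-a}\frac{\cos\gamma}{\cos\phi}>0,\qquad W_b\sin W=e^{-a}\sin(\gamma-\phi)\tan\phi\ge0 .
\]
We have $(W_a+W_b)\sin W=\cos W$ and $W_b^2(e^{2b}-e^{2a})\sin^2W=\sin^2(\gamma-\phi)$. Together these give
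\begin{equation}\label{eq:eikonal}
W_b^2(e^{2b}-1)+(W_a^2+2W_aW_b)(e^{2a}-1)=1 .
\end{equation}

Fix $c\in(\omega'/\omega,1)$. Since $W(-\log\sin\theta,b)\le\omega'$, the first fact above lets us choose $\epsilon>0$ such that
\[
\Psi(r,a,b)=cr+W(a,b)+\epsilon b
\]
is less than $c\omega$ at some feasible triple. The set $\{\Psi\le c\omega\}$ in $[0,\infty)^3$ is compact, so $\Psi$ has a feasible minimizer $(r_0,a_0,b_0)$. It has $r_0<\omega$, and so $W(a_0,b_0)>0$ by the second fact. Evaluating derivatives at this point, put
\[
\beta=\frac c{W_b+\epsilon},\qquad\rho=\frac{W_a}{W_b+\epsilon}.
\]
Both are positive, and \eqref{eq:eikonal} implies
\begin{equation}\label{eq:strict}
(e^{2b_0}-1)+(\rho^2+2\rho)(e^{2a_0}-1)\ge(W_b+\epsilon)^{-2}>\beta^2 .
\end{equation}

There is a constant $C>0$ such that every feasible triple satisfies
\begin{equation}\label{eq:support}
b-b_0+\beta(r-r_0)+\rho(a-a_0)\ge-C\big((r-r_0)^2+(a-a_0)^2\big).
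\end{equation}
Indeed, near the minimizer the level set of $\Psi$ is the graph of a function of $(r,a)$ with Lipschitz gradient. By minimality, and since $b$ can be increased, no feasible triple lies below this graph. This proves \eqref{eq:support} for $(r,a)$ near $(r_0,a_0)$. Elsewhere it follows from $b\ge0$ by enlarging $C$.

Let $g_1(r)$ equal $\beta(r-r_0)+2C(r-r_0)^2$ to the right of the vertex of this parabola, and be constant to its left. Define $g_2(a)$ in the same way from $\rho$ and $a_0$. Level both functions off smoothly once they exceed a large constant. They are now bounded, nondecreasing $C^1$ functions with bounded derivatives, and
\[
g_1(r_0)=g_2(a_0)=0,\qquad g_1'(r_0)=\beta,\qquad g_2'(a_0)=\rho .
\]
Raising $r$ or $a$ to the corresponding vertex preserves feasibility. Thus \eqref{eq:support}, together with $b\ge0$ where a function has been levelled off, gives
\begin{equation}\label{eq:touch}
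b+g_1(r)+g_2(a)>b_0\quad\text{for all feasible }(r,a,b)\ne(r_0,a_0,b_0).
\end{equation}

\subsection{A Lipschitz coupling}
Pass to a subsequence with densities $p^0$ that witness the feasibility of $(r_0,a_0,b_0)$ with $\delta\to0$. Let $\nu^0\le e^{o(n)}\nu$ be the law of $z$ under $p^0$. We construct functions $\ell(y)$, $\chi(z)$ and
\begin{equation}\label{eq:k}
k(z,y)=\chi(z)-g_1(d(z,y))-g_2(\ell(y))
\end{equation}
such that
\begin{equation}\label{eq:marg}
\int e^{nk(z,y)}d\mu(y)=1,\qquad\int e^{nk(z,y)}d\nu^0(z)=e^{n\ell(y)} .
\end{equation}
Given $f\in C(X)$, define $\ell$ by $\ell+g_2(\ell)=f$, and define $\chi$ by the first equation in \eqref{eq:marg}. Put
\[
\tilde f(y)=\frac1n\log\int e^{n(\chi(z)-g_1(d(z,y)))}d\nu^0(z).
\]
The map $f\mapsto\tilde f$ is continuous, and its values are uniformly bounded and $\|g_1'\|_\infty$-Lipschitz. Schauder's theorem gives a fixed point, which solves \eqref{eq:marg}. The functions $\ell$ and $k$ are bounded and Lipschitz in $y$, uniformly in $n$.

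From now on, $\E$ refers to the law $e^{nk}\,d\nu^0\,d\mu$ of $(z,y)$. By (I), the diameter of $X$ is at most $\pi$, so along a further subsequence $(d,\ell,k)$ converges in distribution. Every point in the support of the limit is feasible. To see this, condition on $(d,\ell,k)$ lying in a small neighborhood of that point. This event has probability bounded below, and \eqref{eq:marg} gives the required density bounds.

On the other hand, \eqref{eq:marg} and Markov's inequality give $\mu(\ell>x)\le e^{-nx}$ and $\mu(k(z,\cdot)>x)\le e^{-nx}$. Under $p^0$, we therefore have $d\le r_0+o(1)$, $\ell\le a_0+o(1)$ and $k\le b_0+o(1)$ with probability tending to one. The two couplings have the same $z$-marginal, so integrating \eqref{eq:k} against each of them yields
\[
\E\big[k+g_1(d)+g_2(\ell)\big]=\int\chi\,d\nu^0\le b_0+o(1).
\]
In view of \eqref{eq:touch}, it follows that $(d,\ell,k)\to(r_0,a_0,b_0)$ in probability.

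Differentiating \eqref{eq:k} in $y$ gives $\nabla k+g_2'(\ell)\nabla\ell=-g_1'(d)\nabla d$ almost everywhere. All terms are uniformly bounded and $|\nabla d|\le1$. Differentiating the second equation in \eqref{eq:marg} gives $\E[\nabla k\mid y]=\nabla\ell$. Hence
\begin{align}
\beta^2+o(1)&\ge\E|\nabla k+\rho\nabla\ell|^2\nonumber\\
&=\E|\nabla k|^2+(\rho^2+2\rho)\,\E|\nabla\ell|^2\label{eq:pyth}\\
&\ge(e^{2b_0}-1)+(\rho^2+2\rho)(e^{2a_0}-1)-o(1).\label{eq:last}
\end{align}
Equality \eqref{eq:pyth} uses the inner product on the tangent spaces, and is the step that is unavailable in our examples. For \eqref{eq:last}, apply Proposition~\ref{prop:LSI} to $e^{n\ell}$ and to each $e^{nk(z,\cdot)}$, and average over $z$ by Jensen's inequality. This contradicts \eqref{eq:strict}. \qed

\end{document}
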